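# Matching for teams in large random markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlier and Ekeland showed that prices can sort a continuum of agents into teams. We ask whether they can do so for $n$ indivisible agents per category, drawn independently at random. Teams have at least three members and quality has dimension $d\ge 2$. Types have lower semicontinuous densities. Costs are smooth and nondegenerate, and satisfy a Spence-Mirrlees condition, in both variables for one category. We prove that the probability that an equilibrium exists is $e^{-\Theta(n)}$. Outside an exponentially unlikely event, the least subsidy which stabilizes the market is of exact order $n^{1-2/d}$. Neither a fixed number of replications nor a change in a small fraction of the agents restores equilibrium. The proof combines duality with a counting argument of the kind used in pattern theorems.

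# 1 Introduction

Take $N+1$ groups of $n$ people, to be split into $n$ teams with one member from each group. Each team chooses a task $z$. One would like to post a payment for every task and every group, with payments balancing within teams, so that individual choices fit together. For $N=1$ this is always possible, by the theorem of Shapley and Shubik [17].

Carlier and Ekeland [5] obtained such prices for every $N$, when the groups are described by probability measures. Under a Spence-Mirrlees condition and with absolutely continuous types, their equilibrium is pure and its distribution of tasks is unique. Thus in the continuum, teams behave as well as couples. Their existence theorem also covers finite groups, but it may then divide one person among several teams. This leaves a basic question open. Suppose that a large market of indivisible people is drawn from such a well-behaved continuum. Do equilibrium prices exist?

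We show that they almost never do, and we determine by how much they fail. Let $N\ge2$, let tasks have dimension $d\ge 2$, and make the assumptions of paragraph 2.3. Then an equilibrium exists with probability between $e^{-Cn}$ and $e^{-an}$. Except with exponentially small probability:

- the least total regret achievable by balanced prices lies between $an^{1-2/d}$ and $Cn^{1-2/d}$;
- at all such prices, and for all assignments, a fixed fraction of the agents have regret at least $an^{-2/d}$;
- every equilibrium in the sense of [5] divides a fixed fraction of each group among several tasks.

The exponent involves only the dimension of the tasks. All groups but one may have types of higher dimension.

It has long been known that multi-sided assignment games can have an empty core, and that a suitable replica has a nonempty one (Kaneko and Wooders [11], Quint [16]). In transportation language, an empty core means that no optimal plan is of Monge type. Friesecke [7] gave a simple example. Emami and Pass [6] gave one for the quadratic cost, with three clouds of three points in the plane. The latter is the closest earlier result known to us. Such examples say nothing about typical large markets. Neufeld and Xiang [15] compute approximate equilibria for given measures, and random multi-index assignments have been studied in nongeometric models [9, 13]. To our knowledge, neither the probability of existence nor the size of the deficit was known for sampled types, even for quadratic costs and uniform distributions.

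Frieze and Pegden [8] separated the Euclidean traveling salesman problem from its linear relaxation by finding small bad configurations in a random cloud. Here a bad configuration has one piece in each group, and it matters only if the market matches these pieces to one another. That depends on the prices, which depend on the whole sample. We therefore argue as in Kesten's pattern theorem [12]. We start from a market which is nearly in equilibrium, and use its own prices to insert many bad configurations. This can be done in many ways and undone in few, so the starting market was unlikely. No regularity of the continuum equilibrium is needed.

Sections 2 and 3 set up the model, and section 4 states the main theorems. Section 5 builds the bad configuration, and section 6 carries out the insertion. Robustness and purity are treated in section 7. Two technical proofs are deferred to the appendix.

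# 2 The model

## 2.1 Agents and teams

As in [5], tasks are qualities $z\in Z$ of a good. There are $m=N+1$ categories: consumers ($j=0$) and producers ($j=1,\dots,N$). An agent of category $j$ has a type $x_j\in X_j$ and bears the cost $c_j(x_j,z)$. For $x\in X:=X_0\times\dots\times X_N$, set
$$c(x,z):=\sum_{j=0}^N c_j(x_j,z),\qquad \bar c(x):=\min_{z\in Z}c(x,z).$$

A *market* $\omega$ of size $n$ is a list of $n$ agents in each category. A *team* $t=(t_0,\dots,t_N)$ has one agent of each category. We use the same letter for an agent and her type. In the *random market* $\omega_n$, all types are independent and those of category $j$ have law $\mu_j$.

## 2.2 Transfers and regret

*Transfers* are continuous functions $\varphi_j$ on $Z$ with $\sum_j\varphi_j=0$. They determine the indirect cost and the *regret* of a type $x\in X_j$:
$$u_j(x):=\min_{z\in Z}\{c_j(x,z)-\varphi_j(z)\},\qquad s_j(x,z):=c_j(x,z)-\varphi_j(z)-u_j(x)\ge0 .$$
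The regret of a team with types $x\in X$ is
$$h(x):=\bar c(x)-\sum_j u_j(x_j)=\min_{z\in Z}\sum_j s_j(x_j,z)\ge 0.$$

## 2.3 Data and assumptions

Unless otherwise stated, $N\ge2$, $d\ge2$, and the following hold.

- **(H1)** The sets $X_j\subset\mathbb R^{d_j}$ and $Z\subset\mathbb R^d$ are compact and convex, with nonempty interior. Each $c_j$ is $C^2$ in a neighborhood of $X_j\times Z$.
- **(H2)** For each $x\in X$, the function $c(x,\cdot)$ has a unique minimizer $\bar z(x)$ in $Z$. It is an interior point, and $D^2_zc(x,\bar z(x))$ is positive definite.
- **(H3)** For some $\alpha>0$, and for all $j$, all types and all qualities,
$$|\nabla_xc_j(x,z)-\nabla_xc_j(x,z')|\ge\alpha|z-z'|,\qquad |\nabla_zc_0(x,z)-\nabla_zc_0(x',z)|\ge\alpha|x-x'|.$$
- **(H4)** Each $\mu_j$ has a density $f_j$ which is lower semicontinuous on $\mathbb R^{d_j}$.

The first inequality in (H3) is a uniform version of the Spence-Mirrlees condition of [5]. It implies that $d_j\ge d$, and that $x\mapsto\nabla_zc_j(x,z)$ is a submersion. The second is required of one category only, and gives $d_0=d$.

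The letters $C$ and $a$ denote positive constants which may change from line to line. They never depend on $n$, on the market or on the transfers. By compactness, $\bar z$ is continuous and stays away from $\partial Z$. Moreover
$$0\le c(x,z)-\bar c(x)\le C|z-\bar z(x)|^2. \tag{1}$$

# 3 Equilibria

## 3.1 Definition

**Definition 1** *An equilibrium of a market consists of transfers, a partition of the agents into teams, and a quality for each team, such that every agent has zero regret.*

This is the notion of [5] with the added requirement that nobody be divided.

## 3.2 Two related optimization problems

A *weighting* is a function $\pi\ge0$ on teams. Its cost is $\sum_t\pi(t)\bar c(t)$, and the *load* of an agent $b$ is $\sum_{t\ni b}\pi(t)$. A *plan* is a weighting with all loads equal to 1. It is a *$k$-plan* if $k\pi$ is integer valued. In a *partial $k$-plan*, the loads are only required to be at most 1.

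Thus 1-plans are partitions into teams. Likewise, $k$-plans describe partitions of the $k$-fold replica, in which each agent is present $k$ times. Let $F(\omega)$ be the least cost of a plan and $I_k(\omega)$ the least cost of a $k$-plan. The *deficit* is
$$\Delta_k(\omega):=I_k(\omega)-F(\omega),\qquad 0\le\Delta_k\le\Delta_1 .$$

Write $u(b)$ for the indirect cost of agent $b$. For every plan and all transfers,
$$\sum_t\pi(t)\bar c(t)=\sum_bu(b)+\sum_t\pi(t)h(t). \tag{2}$$
Theorem 3 and Proposition 3 of [5], applied to the empirical measures, state that
$$F(\omega)=\max\Big\{\sum_bu(b)\ :\ \varphi_j\in C^0(Z),\ \sum_j\varphi_j=0\Big\}. \tag{3}$$
We call the maximizers *optimal transfers*.

By (2) and (3), $\Delta_1$ is the least total regret, over all transfers, partitions and qualities. So an equilibrium exists if and only if $\Delta_1=0$, and the $k$-fold replica has one if and only if $\Delta_k=0$. Also, $F$ is the most that can be collected from the agents if no team $t$ is charged more than $\bar c(t)$. Hence $\Delta_1$ is the least outside subsidy which makes the core nonempty.

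A bound from above follows from Birkhoff's theorem and the classical space-filling curve method (see [18]).

**Proposition 1** *Every market of size $n$ satisfies $\Delta_1\le Cn^{1-2/d}$.*

**Proof.** Let $\chi$ be a $1/d$-Hölder map from $[0,1]$ onto a cube containing $Z$ (see [14]). Take an optimal plan $\pi$, and order its teams according to a chosen point of $\chi^{-1}(\bar z(t))$. Cut $\pi$ into consecutive pieces $\pi_1,\dots,\pi_n$ of weight 1. Let $z_i$ be one of the qualities $\bar z(t)$ occurring in $\pi_i$, and let $D_i$ be the diameter of the set of these qualities. Then $\sum_iD_i^d\le C$.

For each $j$, the loads of the agents of category $j$ in the pieces form a doubly stochastic matrix. By Birkhoff's theorem, these agents can be enumerated as $b_j^1,\dots,b_j^n$ so that
$$\sum_ic_j(b_j^i,z_i)\le\sum_{i,t}\pi_i(t)c_j(t_j,z_i).$$
Sum over $j$ and use (1). This gives $I_1\le F+C\sum_iD_i^2$, and Hölder's inequality concludes. $\square$

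# 4 Nonexistence of equilibria

## 4.1 Main results

Random markets are, up to a constant, as bad as the worst ones.

**Theorem 1** *Let $N\ge2$, $d\ge2$, and assume (H1)–(H4). For each $k\ge1$ there is $a>0$ such that, for all large $n$,*
$$\mathbb P\big(an^{1-2/d}\le\Delta_k(\omega_n)\le Cn^{1-2/d}\big)\ge1-e^{-an}.$$

**Theorem 2** *Under the same assumptions, for all large $n$,*
$$e^{-Cn}\le\mathbb P(\omega_n\text{ has an equilibrium})\le e^{-an}.$$

Theorem 1 is proved in sections 5 and 6. It gives the upper bound in Theorem 2. The lower bound is proved in the appendix.

Neither $N\ge2$ nor $d\ge2$ can be dropped. If $N=1$, then $\Delta_1=0$ by Birkhoff's theorem. If qualities and types are all scalar, (H1)–(H3) make $\bar c$ submodular after reversing some axes. Matching by rank is then an optimal plan [4], and again $\Delta_1=0$.

## 4.2 An example

Let the $X_j$ be a ball of $\mathbb R^d$, let $Z$ be a larger concentric ball, and take $c_j(x,z)=\lambda_j|x-z|^2$ with $\lambda_j>0$. Then (H1)–(H3) hold. If $\mu_j^n$ are the empirical measures, $F/n$ is the minimum of the barycenter functional of [1],
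$$\nu\mapsto\sum_j\lambda_jW_2^2(\mu_j^n,\nu).$$
Its minimum over averages of $kn$ Dirac masses is $I_k/n$. So for three or more random clouds satisfying (H4), with $d\ge 2$ and $k$ fixed, restricting to such averages costs exactly the order $n^{-2/d}$, with high probability.

There is always a barycenter with at most $mn-N$ atoms [2]. By Theorem 3 below, with high probability every barycenter has at least $(1+a)n$ atoms.

# 5 A market which stays out of equilibrium

In a *linear market*, types are vectors of $\mathbb R^d$ and a team costs $-\frac12|v_0+\dots+v_N|^2$. This is what our model looks like near any given team. Functions of a single $v_j$ may be added to the cost without affecting the comparison of two weightings with the same loads.

**Lemma 1** *Let $q>k\geq 1$ be integers. There is a linear market of size $4q$ in which no $k$-plan is an optimal plan.*

**Proof.** Choose real numbers $\xi_1,\xi_2,\xi_3$, linearly independent over $\mathbb Q$, and set $\xi_4=-\xi_1-\xi_2-\xi_3$. Let $(p_i)_{i\in\mathbb Z/4q}$ be the closed walk which makes $q$ steps $\xi_1$, then $q$ steps $\xi_2$, then $q$ steps $\xi_3$, then $q$ steps $\xi_4$. We call these four portions its sides.

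Any three of the $\xi_l$ form a basis of their rational span, in which the fourth has coordinates $(-1,-1,-1)$. Two points of the walk which are not on a common side lie either on adjacent sides or on opposite sides. Accordingly, they differ by
$$\pm(e\xi_l+e'\xi_{l+1})\ \text{ with }e,e'\ge1,\qquad\text{or by}\qquad\pm(e\xi_l+q\xi_{l+1}+e'\xi_{l+2}),$$
where $e,e'$ are integers. Since $q\ge2$, such a difference is neither zero nor a step. Hence the $p_i$ are distinct, and $p_{i'}-p_i\in\{\xi_1,\dots,\xi_4\}$ only if $i'=i+1$.

Give the agents of category 0 the numbers $p_i$, and those of category 1 the numbers $-p_i$. In category 2, four agents get $\xi_1,\dots,\xi_4$ and the other $4q-4$ get 0. Let $w_0,w_1,w_2$ be unit vectors of $\mathbb R^d$ with sum zero. An agent of category $j\le2$ with number $\tau_j$ has type $\tau_jw_j$. All agents of the remaining categories have type 0. A team then costs
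$$\tfrac14(\tau_0+\tau_1+\tau_2)^2-\tfrac34(\tau_0^2+\tau_1^2+\tau_2^2).$$

Consider a plan which only uses teams with $\tau_0+\tau_1+\tau_2=0$. It pairs $p_i$ with $-p_i$ or with $-p_{i+1}$. Since all loads are 1, the weight $\lambda$ of the second pairing does not depend on $i$. The load of the agent $\xi_1$ is $q\lambda$, so $\lambda=1/q$. Conversely, $\lambda=1/q$ leaves the weight $4q-4$ for the other agents of category 2, so such plans exist. They are therefore exactly the optimal plans. None is a $k$-plan, since $k/q$ is not an integer. $\square$

Once inserted in a large market, this configuration could lose members to its neighbors. We need a version which tolerates such losses.

**Proposition 2** *Let $k,L\ge1$ be integers. There are $\beta>0$ and a linear market $(v_j^i)$ of some size $M$, with $|v_j^i|\le1$, having the following property. Every partial $k$-plan of total weight at least $M-L$ can be replaced by a weighting with the same loads whose cost is lower by at least $\beta$.*

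**Proof.** We use the equivalent cost $\frac12\sum_{j<j'}|v_j-v_{j'}|^2$, which is translation invariant. In this proof $C$ depends only on $N$.

Take the market of Lemma 1 with $q>\max(k,L)$. Put a small homothetic image of it, called a cluster, at each point $g$ of the grid $\{1,\dots,T\}^2\subset\mathbb R^d$. Thus $M=4qT^2$. Make the clusters so small that their agents are within $1/4$ of their grid point, and that a team inside one cluster costs at most $1/M$. A *mixed* team, which meets several clusters, costs at least $1/8$.

Suppose that a partial $k$-plan $\pi$ of weight at least $M-L$ has least cost among all weightings with its loads. Write the total load of category $j$ in cluster $g$ as $\ell_j(g)=4q-e_j(g)$. The measures $e_j\ge 0$ have a common mass, at most $L$.

We build a competitor. For $j\ge1$, couple $e_j$ with $e_0$ arbitrarily, and route the mass from $e_j$ to $e_0$ along simple grid paths of length at most $2T$. Let each vertex of a path, except the last, send the mass of that path to the next vertex. Altogether a vertex $g$ sends at most $L\le\ell_0(g)$. This defines a coupling of $\ell_0$ with $\ell_0-e_j+e_0=\ell_j$. In it, a mass at most $2LT$ moves by one step, and the rest does not move.

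Glue these couplings along $\ell_0$, and share the mass within each cluster in proportion to the agents' loads. The resulting weighting has the same loads as $\pi$, and costs at most $CLT+1$.

It follows that $\pi$ gives weight at most $CLT$ to mixed teams. Positive weights are at least $1/k$, so its mixed teams meet at most $CkLT$ clusters. At most $mkL$ clusters contain an agent with load less than 1. If $T$ is large, one of the $T^2$ clusters is of neither kind. On it, $\pi$ restricts to a $k$-plan, which can be improved by Lemma 1. This is a contradiction.

Finally, rescale the types into the unit ball. There are finitely many partial $k$-plans, so the improvements have a positive lower bound $\beta$. $\square$

# 6 Proof of Theorem 1

Fix $k$ and put $r=n^{-1/d}$. Tile $\mathbb R^d$ by cubes of side $r$. Those which meet $X_0$ are called *cells*. There are at most $Cn$ of them.

## 6.1 Good agents

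Fix a market of size $n$, transfers, and a number $K\ge1$. An agent $x$ of category $j$ is *good* if:

- **(G1)** $f_j\ge1/K$ on the ball $B(x,1/K)$;
- **(G2)** $|z-z'|^2\le K\big(s_j(x,z)+s_j(x,z')+r^2\big)$ for all $z,z'\in Z$;
- **(G3)** in case $j=0$, each ball $B(x,\lambda r)$ with $\lambda\ge1$ contains at most $K\lambda^d$ consumers.

**Lemma 2** *There are a constant $K$ and Borel sets $\mathcal R_n$ of markets, with $\mathbb P(\omega_n\notin\mathcal R_n)\le3me^{-n}$, such that the following holds. For every $\omega\in\mathcal R_n$ and for all transfers, at most $n/2$ agents in total fail to be good.*

See the appendix for the proof. This $K$ is fixed from now on. The next lemma locates a consumer from the quality she buys.

**Lemma 3** *There is $C_0$ such that, for all transfers, all $y\in X$ with $h(y)=0$, all $x\in X_0$ and all $z\in\bar z(X)$,*
$$|x-y_0|^2\le C_0\big(|z-\bar z(y)|^2+s_0(x,z)\big).$$

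**Proof.** For $\zeta\in Z$, (1) gives
$$s_0(y_0,\zeta)\le\sum_js_j(y_j,\zeta)=c(y,\zeta)-\bar c(y)\le C|\zeta-\bar z(y)|^2.$$
The function $g=c_0(x,\cdot)-c_0(y_0,\cdot)$ differs from $s_0(x,\cdot)-s_0(y_0,\cdot)$ by a constant. Hence
$$g(z)-g(\zeta)\le s_0(x,z)+C|\zeta-\bar z(y)|^2 .$$
Take $\zeta=z-\lambda\nabla g(z)$, where $\lambda>0$ is a small constant, so that $\zeta\in Z$. We obtain
$$(\lambda-C\lambda^2)|\nabla g(z)|^2\le s_0(x,z)+C|z-\bar z(y)|^2.$$
It remains to note that $|\nabla g(z)|\ge\alpha|x-y_0|$ by (H3). $\square$

## 6.2 Inserting one copy

Set
$$R:=\max\big(d,\,C_0(2K+1)\big)^{1/2},\qquad L_0:=\lceil K(2R)^d\rceil,\qquad L:=NL_0.$$
Let $M$, $\beta$ and $(v_j^i)$ be given by Proposition 2.

Given a market of size $n$ and transfers, a *site* is a team $y$ of good agents with $h(y)=0$. Put $z^*=\bar z(y)$ and $H=D^2_zc(y,z^*)$. For a small $\eta>0$, a *copy at $y$* is a market $(x_j^i)$ of size $M$ such that
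$$|x_j^i-y_j|\le\eta,\qquad\big|\nabla_zc_j(x_j^i,z^*)-\nabla_zc_j(y_j,z^*)-\eta rH^{1/2}v_j^i\big|\le\eta^2r. \tag{4}$$

**Lemma 4** *There are constants $\eta,a_1>0$ such that, for large $n$, the following hold at every site $y$.*

1. *A random market of size $M$ is a copy at $y$ with probability at least $(a_1/n)^{mM}$. The consumers of a copy lie within $r$ of $y_0$.*
2. *Every team formed within a copy has regret at most $r^2/(4mkM)$.*
3. *If a team $t$, with otherwise arbitrary types, contains a member of a copy at $y$, then $|t_0-y_0|^2\le R^2(r^2+h(t))$.*
4. *Every partial $k$-plan of a copy, of weight at least $M-L$, can be replaced by a weighting with the same loads whose cost is lower by at least $\beta\eta^2r^2/2$.*

**Proof.** *Assertion 1.* Take $\eta<1/K$. The maps $x\mapsto\nabla_zc_j(x,z^*)$ form a compact family of $C^1$ submersions onto open subsets of $\mathbb R^d$. Condition (4) asks the image of $x_j^i$ to lie in a ball of radius $\eta^2r$, at distance $O(r)$ from the image of $y_j$. For fixed $\eta$ and small $r$, the preimage of this ball in $B(y_j,\eta)$ has volume at least $ar^d=a/n$, by the submersion theorem. Now use (G1) and independence. Finally, (H3) gives $|x_0^i-y_0|\le C\eta r\le r$ for small $\eta$.

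*Assertions 2 and 3.* Let $x=x_j^i$ and $g=c_j(x,\cdot)-c_j(y_j,\cdot)$. Then $|\nabla g(z^*)|\le C\eta r$, and $D^2g$ tends to 0 uniformly with $\eta$. Since $s_j(y_j,z^*)=0$, Taylor's formula and (G2) give
$$|g(z)-g(z^*)|\le\theta\big(s_j(y_j,z)+r^2\big),$$
where $\theta=\theta(\eta)\to0$ as $\eta\to0$. Therefore
$$s_j(x,z)-s_j(x,z^*)=s_j(y_j,z)+g(z)-g(z^*)\ge(1-\theta)s_j(y_j,z)-\theta r^2. \tag{5}$$
Choose $\eta$ so that $\theta\le1/(4m^2kM)$. Taking $z$ with $s_j(x,z)=0$ gives $s_j(x,z^*)\le\theta r^2$. Summing over the members of a team proves assertion 2.

By (5) we also have $s_j(y_j,z)\le2s_j(x,z)+r^2$. Suppose that $t$ contains $x$, and take $z=\bar z(t)$. Every member of $t$ has regret at most $h(t)$ at $z$. So (G2) gives $|z-z^*|^2\le2K(h(t)+r^2)$, and Lemma 3 gives assertion 3.

*Assertion 4.* Let $x=(x_j^{i_j})_j$ be a team of the copy. Since $\nabla_zc(y,z^*)=0$, (4) gives
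$$\nabla_zc(x,z^*)=\eta r\Big(H^{1/2}\sum_jv_j^{i_j}+O(\eta)\Big).$$
By continuity of $\bar z$, the Hessian of $c(x,\cdot)$ is $H+o(1)$ on the segment from $z^*$ to $\bar z(x)$. Here $o(1)$ tends to 0 with $\eta$, uniformly in everything else. Taylor's formula on this segment yields
$$\bar c(x)=\sum_jc_j(x_j^{i_j},z^*)+\eta^2r^2\Big(-\frac12\Big|\sum_jv_j^{i_j}\Big|^2+o(1)\Big).$$
The first sum contributes equally to weightings with the same loads. Total weights are at most $M$. So Proposition 2 gives the claim as soon as $|o(1)|\le\beta/(4M)$. $\square$

## 6.3 Inserting many copies

Let $\omega\in\mathcal R_n$, and take optimal transfers and an optimal plan. By (2), the teams of this plan have zero regret. By Lemma 2, those containing an agent who is not good have total weight at most $n/2$. So at least $n/2$ consumers belong to a site.

Call sites *separated* if their consumers are more than $4Rr$ apart. By (G3), a greedy choice gives at least $2a_2n$ separated sites, for a constant $a_2>0$.

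Let $1\le\kappa\le a_2n$ be an integer, to be chosen last. No constant below depends on $\kappa$. Define
$$\mathcal E:=\Big\{\omega\in\mathcal R_n:\ \Delta_k(\omega)\le\frac{\kappa r^2}{4mk}\Big\},\qquad n':=n+M\kappa .$$
Let $\mathcal S$ be the set of markets of size $n'$ with the following two properties.

- The first $n$ agents of each category form a market $\omega\in\mathcal E$.
- For some optimal transfers of $\omega$, the next $\kappa$ blocks of size $M$ are copies at $\kappa$ separated sites of $\omega$.

The set $\mathcal S$ is a projection of a Borel subset of a Polish space, so it is universally measurable. Throughout, $r$ keeps the value $n^{-1/d}$.

For each $\omega\in\mathcal E$, the separated family found above offers at least $(a_2n)^\kappa$ ordered choices of sites. Different choices give disjoint events, because the consumers of a copy lie within $r$ of its site's consumer. By Lemma 4 and Fubini's theorem,
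$$\mathbb P(\omega_{n'}\in\mathcal S)\ge\mathbb P(\omega_n\in\mathcal E)\,(a_2n)^\kappa(a_1/n)^{mM\kappa}. \tag{6}$$

A *selection* is an ordered list of $M\kappa$ distinct labels from $\{1,\dots,n'\}$ for each category. It is *valid* for a market $\omega'$ if moving the selected agents to the end, in that order, gives an element of $\mathcal S$.

**Proposition 3** *Every market $\omega'$ of size $n'$ has at most $\kappa!\,C^\kappa(n/\kappa)^{\kappa/2}$ valid selections.*

**Proof.** *Step 1: objects depending only on $\omega'$.* Fix a $k$-plan $\pi'$ of least cost. Call a cell $Q$ *active* if the following holds: the restriction of $\pi'$ to the teams whose consumer is within $2Rr$ of $Q$ can be replaced by a weighting with the same loads, saving at least $\beta\eta^2r^2/2$.

Cells more than $4Rr$ apart involve disjoint sets of teams, so their savings can be made together. The result is a plan, whose cost is at least $F(\omega')$. Hence
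$$\#\{\text{active cells}\}\le C\Delta_k(\omega')/r^2. \tag{7}$$

For each agent $b$, fix a team $t(b)$ containing $b$ with $\pi'(t(b))>0$. For each cell $Q$, list all the agents by increasing distance from $Q$ to the consumer of $t(b)$. Break ties in a fixed way.

*Step 2: most inserted copies are visible.* Take a valid selection, together with a corresponding market $\omega$, transfers and sites. All regrets below refer to these transfers. Combine a best $k$-plan of $\omega$ with any partition of each copy into teams, and compare the result with $\pi'$. By (2) and assertion 2 of Lemma 4,
$$\Delta_k(\omega')\le\sum_t\pi'(t)h(t)\le\Delta_k(\omega)+\frac{\kappa r^2}{4mk}\le\frac{\kappa r^2}{2mk}.$$
By (7), there are at most $C\kappa$ active cells. Since positive weights are at least $1/k$, we also have
$$\sum_{t:\ \pi'(t)>0}h(t)\le\frac{\kappa r^2}{2m}. \tag{8}$$

Thus at most $\kappa/(2m)$ teams of $\pi'$ have regret greater than $r^2$, and they meet at most $\kappa/2$ copies. Consider one of the other copies, at a site $y$. By assertion 3 of Lemma 4, every team of $\pi'$ which meets it has its consumer in $B(y_0,2Rr)$.

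This ball contains at most $L_0$ consumers of $\omega$, the $M$ consumers of this copy, and no consumer of another copy. So the teams with consumer in the ball have total weight $W\le M+L_0$. For each $j$, those whose member of category $j$ belongs to the copy have weight exactly $M$. The teams lying entirely in the copy therefore have weight at least
$$W-m(W-M)\ge M-NL_0=M-L.$$
By assertion 4 of Lemma 4, the cell containing $y_0$ is active.

The consumers of the $\kappa$ sites lie in distinct cells, and at least half of these cells are active. The number of possibilities for this set of cells is thus at most
$$2^{C\kappa}\sum_{i\le\kappa/2}\binom{\lceil Cn\rceil}{i}\le C^\kappa(n/\kappa)^{\kappa/2}. \tag{9}$$
There are $\kappa!$ ways to allot the cells to the blocks.

*Step 3: identifying the agents.* Let $b$ belong to the copy at $y$, and let $Q$ be the cell containing $y_0$. Let $\rho_b$ be the rank of $b$ in the list of $Q$, and put
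$$\lambda_b:=\big(1+h(t(b))/r^2\big)^{1/2}.$$
By assertion 3 of Lemma 4, the consumer of $t(b)$ is within $R\lambda_br$ of $y_0$. If $b'$ precedes $b$ in the list, the consumer of $t(b')$ is therefore within $2R\lambda_br$ of $y_0$.

By (G3) and the separation of the sites, $\omega'$ has at most $C\lambda_b^d$ consumers in that range. Each belongs to at most $k$ teams of $\pi'$. Hence $\rho_b\le C\lambda_b^d$. Summing over the $mM\kappa$ selected agents and using (8), we get
$$\sum_b\rho_b^{2/d}\le C\sum_b\lambda_b^2\le C\kappa .$$
The number of sequences of $mM\kappa$ positive integers satisfying this bound is at most
$$e^{C\kappa}\Big(\sum_{i\ge1}e^{-i^{2/d}}\Big)^{mM\kappa}\le C^\kappa .$$
The ordered cells and these ranks determine the selection. Together with (9), this proves the proposition. $\square$

## 6.4 Conclusion

There are $(n'!/n!)^m\ge n^{mM\kappa}$ selections. By exchangeability, each is valid for $\omega_{n'}$ with probability $\mathbb P(\omega_{n'}\in\mathcal S)$. Taking expectations in Proposition 3 and using (6), we obtain
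$$\mathbb P(\omega_n\in\mathcal E)\,(a_2n)^\kappa a_1^{mM\kappa}\le\kappa^\kappa C^\kappa(n/\kappa)^{\kappa/2}.$$
In other words,
$$\mathbb P(\omega_n\in\mathcal E)\le(C\kappa/n)^{\kappa/2}.$$
Choose $\kappa=\lfloor\delta n\rfloor$, with $0<\delta\le a_2$ and $C\delta\le e^{-2}$. Then
$$\mathbb P\Big(\Delta_k(\omega_n)\le\frac{\kappa\,n^{-2/d}}{4mk}\Big)\le e^{-\kappa}+3me^{-n}.$$
This is the lower bound of Theorem 1. The upper bound is Proposition 1. $\square$

# 7 On robustness and purity

Recall the *matching equilibria* of [5] for the empirical measures $\mu_j^n$. They consist of transfers, a probability $\nu$ on $Z$ called the product line, and couplings $\gamma_j$ of $\mu_j^n$ and $\nu$ concentrated on $\{s_j=0\}$. An agent is *divided* if her conditional law under $\gamma_j$ is not a Dirac mass. Types are almost surely distinct, so this is unambiguous.

**Theorem 3** *Let $N\ge2$, $d\ge2$, and assume (H1)–(H4). There is $a>0$ such that, for large $n$, the following hold with probability at least $1-e^{-an}$.*

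1. *Take any transfers and at least $(1-a)n$ disjoint teams of $\omega_n$, with any qualities. Then at least $an$ of their members have regret at least $an^{-2/d}$.*
2. *No market obtained from $\omega_n$ by removing at most $an$ agents and adding at most $an$ agents of arbitrary types has an equilibrium.*
3. *Every matching equilibrium for the empirical measures divides at least $an$ agents of each category. Its product line has at least $(1+a)n$ atoms.*

**Proof.** Let $a_0$ be the constant of Theorem 1 for $k=1$. Choose $\varepsilon\in(0,1/2)$ so small that there are at most $e^{a_0n/4}$ ways to choose the labels of a submarket of size at least $(1-\varepsilon)n$. Each choice gives a random market of size at least $n/2$. So, with probability at least $1-e^{-a_0n/4}$,
$$\Delta_1\ge\tfrac12a_0n^{1-2/d}\quad\text{for every submarket of size at least }(1-\varepsilon)n. \tag{10}$$
Assume (10), and take $a<\min(\varepsilon/2,\,a_0/(2m))$.

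If assertion 1 fails, discard the teams containing an agent with regret at least $an^{-2/d}$. At least $(1-2a)n$ teams remain, with total regret at most $man^{1-2/d}$. This contradicts (10).

If assertion 2 fails, discard from the equilibrium the teams containing an added agent. At least $(1-2a)n$ teams of $\omega_n$ remain, with zero regret. This again contradicts (10).

For assertion 3, note that $\nu$-almost every quality gives zero regret to some agent of each category. It is then $\bar z(y)$ for a team $y$ with $h(y)=0$. So $\nu$ has finite support.

Suppose that $p$ agents of some category are undivided, and list their qualities $z_1,\dots,z_p$. For each $S\subset\{1,\dots,p\}$, the set $\{z_i:i\in S\}$ has $\nu$-mass at least $|S|/n$. Hence, in each category, at least $|S|$ agents have zero regret at some point of this set. Hall's theorem, applied to each category, gives $p$ disjoint teams with zero regret. By (10), $p<(1-\varepsilon)n$.

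Finally, Lemma 3 shows that two consumers of distinct types cannot both have zero regret at the same atom of $\nu$. Each consumer uses at least one atom, and at least $an$ of them use two or more. $\square$

The constants produced by our proof are extremely small. We do not prove that $n^{2/d-1}\Delta_1(\omega_n)$ converges, and we do not treat markets in which all categories have types of dimension greater than $d$.

# Appendix

## Proof of Lemma 2

Put $\tau=1/(6m)$. Consider a deterministic family of at most $e^{C_1n}$ Borel sets, each of $\mu_j$-measure at most $\varepsilon$. The probability that one of them contains more than $\tau n$ agents of category $j$ is at most
$$e^{C_1n}2^n\varepsilon^{\tau n}\le e^{-n}, \tag{11}$$
provided $\varepsilon$ is small in terms of $C_1$ and $m$.

For each category and each of (G1)–(G3), we show that the agents violating the condition lie in one set of such a family. The constant $C_1$ will not depend on $K$, and $\varepsilon$ will tend to 0 as $K\to\infty$. Applying (11) at most $3m$ times then proves the lemma. By absolute continuity, a bound on Lebesgue measure suffices.

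**Condition (G1).** By lower semicontinuity, the set where it fails decreases to $\{f_j=0\}$ as $K\to\infty$. This set is $\mu_j$-negligible.

**Condition (G3).** Each violating consumer is the center of a ball of radius $\lambda r$, $\lambda\ge1$, containing more than $K\lambda^d$ consumers. Vitali's lemma gives disjoint such balls whose triples cover all the violators. Their radii satisfy $\sum_i\lambda_i^d\le n/K$. So the violators lie in a union of cells of volume at most $C/K$. There are at most $2^{Cn}$ unions of cells.

**Condition (G2).** For $\psi\in C^0(Z)$, let $u^\psi$ and $s^\psi$ be the indirect cost and the regret of category $j$ when its transfer is $\psi$. We claim that, for large $\Lambda$ and all $x\in X_j$ outside a set $B_\psi$ of volume at most $C/\Lambda$,
$$|z-z'|^2\le C\Lambda\big(s^\psi(x,z)+s^\psi(x,z')\big)\qquad\text{for all }z,z'\in Z. \tag{12}$$
The constants do not depend on $\psi$.

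For a fixed small $\delta$, the function $w(x)=C|x|^2-u^\psi(x)$ is convex and uniformly Lipschitz on the $3\delta$-neighborhood of $X_j$. Its Laplacian is a positive measure, of mass at most $C$ on the $2\delta$-neighborhood. By the Hardy-Littlewood maximal inequality, for $x$ outside a set of volume $C/\Lambda$, this measure gives mass at most $\Lambda\rho^{d_j}$ to $B(x,\rho)$ for all $\rho\le2\delta$.

At such a point, the mean of $w$ over $B(x,\rho)$ exceeds $w(x)$ by at most $C\Lambda\rho^2$. Subtract from $w$ a supporting affine function at $x$. The difference is nonnegative and convex, so the submean inequality bounds it by $C\Lambda\rho^2$ on $B(x,\rho/2)$. Thus, for some $p$ with $|p|\le C$,
$$u^\psi(x+\xi)\ge u^\psi(x)+p\cdot\xi-C\Lambda|\xi|^2\qquad(|\xi|\le\delta).$$
On the other hand, for every $z$,
$$u^\psi(x+\xi)\le u^\psi(x)+s^\psi(x,z)+\nabla_xc_j(x,z)\cdot\xi+C|\xi|^2 .$$
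Take $\xi=(p-\nabla_xc_j(x,z))/(C'\Lambda)$ with $C'$ large. This gives
$$|p-\nabla_xc_j(x,z)|^2\le C\Lambda\, s^\psi(x,z),$$
and (12) follows from (H3).

It remains to reduce to $e^{Cn}$ functions $\psi$. As in the statistical theory of optimal transport [10], we count potentials on the space of smaller dimension. Given transfers, set
$$\phi(z):=\min_{x\in X_j}\{c_j(x,z)-u_j(x)\}.$$
Then $\phi\ge\varphi_j$ and $u^\phi=u_j$ on $X_j$, so $s^\phi\le s_j$. The functions $C|z|^2-\phi(z)$ are convex and uniformly Lipschitz. They are uniformly bounded after subtracting a constant, which does not affect regrets.

By Bronshtein's theorem [3], a uniformly bounded and uniformly Lipschitz class of convex functions on a convex body of $\mathbb R^d$ has an $\epsilon$-net, for the uniform norm, with at most $\exp(C\epsilon^{-d/2})$ elements. Take $\epsilon=r^2$. We obtain $e^{Cn}$ functions $\psi$ such that, whatever the transfers, one of them satisfies
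$$s^\psi\le s^\phi+2r^2\le s_j+2r^2 .$$
By (12), every agent outside $B_\psi$ satisfies (G2) with $K=4C\Lambda$. $\square$

## Proof of the lower bound in Theorem 2

Fix $y\in X$ with $f_j(y_j)>0$ for all $j$. Set $z^*=\bar z(y)$ and
$$\varphi_j:=c_j(y_j,\cdot)-\frac1m\,c(y,\cdot).$$
These functions sum to zero. By (H2), there are a ball $B\subset Z$ centered at $z^*$ and $\theta>0$ with the following property. Every function within $\theta$ of $c(y,\cdot)/m$ in $C^2(Z)$ is uniformly convex on $B$, and attains its minimum over $Z$ inside $B$. Choose $\eta$ so small that, for $|x-y_j|\le\eta$, the function $c_j(x,\cdot)-\varphi_j$ is within $\theta/2$ of $c(y,\cdot)/m$, and $f_j(x)$ is bounded away from zero.

In a much smaller ball around $z^*$, independent of $n$, choose points $z_1,\dots,z_n$ at mutual distances at least $a_3r$, with $a_3>0$ constant. For a constant $\rho$, small compared with $a_3$, set
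$$A_j^i:=\{x\in B(y_j,\eta):\ |\nabla_zc_j(x,z_i)-\nabla\varphi_j(z_i)|\le\rho r\}.$$
Since $\nabla\varphi_j(z^*)=\nabla_zc_j(y_j,z^*)$, the submersion theorem gives $\mu_j(A_j^i)\ge a/n$. For fixed $j$ these sets are disjoint, by uniform convexity. So, with probability at least
$$\big(n!\,(a/n)^n\big)^m\ge e^{-Cn},$$
each $A_j^i$ contains exactly one agent $x_j^i$ of category $j$. We show that an equilibrium then exists.

Let $x^i=(x_j^i)_j$ and $\bar z_i=\bar z(x^i)$. Since $|\nabla_zc(x^i,z_i)|\le m\rho r$, uniform convexity gives $|\bar z_i-z_i|\le C\rho r$. The vectors
$$g_j^i:=\nabla_zc_j(x_j^i,\bar z_i)-\nabla\varphi_j(\bar z_i)$$
therefore satisfy $|g_j^i|\le C\rho r$ and $\sum_jg_j^i=0$. Let $\chi$ be a smooth function equal to 1 near 0 and supported in $B(0,a_3/4)$. Set
$$\tilde\varphi_j(z):=\varphi_j(z)+\sum_i\chi\Big(\frac{z-\bar z_i}{r}\Big)\,g_j^i\cdot(z-\bar z_i).$$
These functions still sum to zero. For small $\rho$, the corrections have disjoint supports and their sum has $C^2$ norm at most $C\rho\le\theta/2$. The point $\bar z_i\in B$ is a critical point of $c_j(x_j^i,\cdot)-\tilde\varphi_j$, hence its minimizer over $Z$. So the transfers $\tilde\varphi_j$, the teams $x^i$ and the qualities $\bar z_i$ form an equilibrium. $\square$
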